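# Where "many" begins: optimal counting with bounded synapses

Claude

*Autonomous unpublished manuscript*

## 1. Methods

**The question.** Dasgupta, Hattori and Navlakha¹ describe two neural circuits that count how often each of $N$ items has been seen. With synapses of bounded precision, both circuits eventually saturate and can report only "many". Is this forced by the precision, or by the two particular learning rules? We ask how many $b$-bit synapses are needed to count up to $F$ under the best possible local plasticity rule.

**The answer.** Let $S=2^b$ be the number of states of a synapse. Exact counting takes only $O(S)$ synapses per item for counts below
$$\Lambda=\operatorname{lcm}(1,\dots,S)=e^{(1+o(1))S}.$$
This is essentially where "many" must begin. Once $F/\Lambda$ exceeds a fixed power of $S$, the optimal number of synapses per item is $\Theta\big((F/(\Lambda S))^2\big)$. Rules that only potentiate or only depress need $\Theta(F^2/S)$. We also determine the cost of approximate counting. The lower bounds cover every randomized local rule and every readout.

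**Conventions.** The letters $C$ and $c$ denote positive absolute constants, which may change from line to line and have not been optimized. Constants in asymptotic notation are also absolute. We write $\|\cdot\|$ for the maximum norm of a vector and for the induced matrix norm. For distributions $p,q$, let $\mathrm{TV}(p,q)=\frac12\sum_y|p_y-q_y|$ and $\mathrm{hel}^2(p,q)=\sum_y(\sqrt{p_y}-\sqrt{q_y})^2$. Recall that $\mathrm{hel}$ is a metric, that $\mathrm{TV}\le\mathrm{hel}$, and that $\mathrm{TV}$ and $\mathrm{hel}^2$ are subadditive over product distributions.

## 2. Note 1: A general counting scheme

A *sketch* has four parts.

- (a) **Tags.** Item $i\le N$ has a tag $Z^{(i)}\in\{0,1\}^m$. An observation of the item activates the synapses in its tag.
- (b) **Synapses.** Each of the $m$ synapses has at most $S\ge2$ states, including a designated initial state.
- (c) **Plasticity.** Synapse $j$ has a *rule*, which is a stochastic matrix $P_j$. When activated, it takes one step according to $P_j$, independently of the other synapses. Otherwise it does not change.
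- (d) **Readout.** Given a query $i$, an arbitrary function of the tags and the synaptic states returns an integer $\hat f_i$.

The tags, rules and initial states form the *wiring*. The wiring may be random, but is independent of the stream. Markov models of synapses are standard in work on memory lifetimes.²

**Definition 1** *A sketch is $(\epsilon,F)$-accurate if, for every stream with counts $f_1,\dots,f_N\in\{0,\dots,F\}$ and every $i$,*
$$\Pr\big(|\hat f_i-f_i|\le\epsilon f_i\big)\ge 3/4 .$$

The case $\epsilon=0$ is exact counting.

### 2.1 Three classes of rules

A rule is *one-way* if its states can be ordered so that it never moves backwards. The Hebbian count sketch and the anti-Hebbian 1-2-3-many sketch¹ are both one-way. A rule is *lazy* if every diagonal entry is at least $1/2$. This models plasticity that often fails. Each class has two associated parameters.

| Class of rules | $\Lambda$ | $E$ |
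|---|---|---|
| unrestricted | $\operatorname{lcm}(1,\dots,S)$ | $S^2$ |
| lazy | $1$ | $S^2$ |
| one-way | $1$ | $S$ |

For a given class, $m^*(\epsilon,F)$ is the least number of synapses in an $(\epsilon,F)$-accurate sketch.

### 2.2 The tags

Our lower bounds allow arbitrary tags. Our constructions use tags with i.i.d. entries, and their readouts need only the tag of the query. Thresholded Gaussian projections¹ produce such tags for orthogonal inputs.

## 3. Note 2: Theoretical analysis

### 3.1 Exact counting

**Theorem 2** *There is an absolute constant $C_0$ with the following properties.*

*(a) For unrestricted rules and $F<\Lambda$, we have $m^*(0,F)=O(NS)$.*

*(b) For each of the three classes, if $F\ge S^{C_0}\Lambda$, then*
$$m^*(0,F)=\Theta\!\left(\frac{NF^2}{\Lambda^2E}\right).$$

Part (a) uses a residue code, an idea familiar from grid cells.³ For four-bit synapses, it gives exact counts below $720720$. Part (b) shows that no other scheme goes much further. With $S^{O(1)}$ synapses per item, the limit of exact counting is $\operatorname{lcm}(1,\dots,S)\cdot S^{O(1)}$. For lazy or one-way rules, the limit is only $S^{O(1)}$.

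### 3.2 Approximate counting

**Theorem 3** *Fix one of the three classes. Let $0\le\epsilon\le1/8$ and $F\ge S^{C_0}\Lambda$, and define*
$$\bar\epsilon=\max\Big(\epsilon,\frac{\Lambda}{F}\Big),\qquad L=1+\ln\frac{\bar\epsilon F}{\Lambda},\qquad K=L\left(\frac1{\bar\epsilon S}+\frac1{\bar\epsilon^{2}E}\right).$$

*(a) $m^*(\epsilon,F)\ge cNK$.*

*(b) $m^*(\epsilon,F)\le CN(K+1/\bar\epsilon)$.*

*In particular, $m^*(\epsilon,F)=\Theta(NK)$ whenever $\bar\epsilon\le1/E$ or $L\ge S$.*

Thus a form of Weber's law is unavoidable. For fixed $m$ and large $F$, no local rule achieves relative error below $(c/S)\sqrt{N/m}$.

For fixed $0<\epsilon\le 1/S$ and large $F$, the cost per item and per doubling of the range is $\Theta(1/(\epsilon^2S))$ synapses under one-way rules, and $\Theta(1/(\epsilon^2S^2))$ under the best rules. In this regime, a well-designed $b$-bit synapse is worth a one-way synapse with $2b$ bits. The optimal rules move around a ring of states. Their quadratic advantage survives unreliable plasticity, whereas the factor $\Lambda$ does not.

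Optimal bounds were previously known for counters whose memory is updated as a whole. Refining Morris,⁴ Nelson and Yu⁵ showed that $O(\log\log F+\log(1/\epsilon))$ bits suffice at constant failure probability, and proved matching lower bounds. Aden-Ali et al.⁶ treated many counters at once. By Theorem 3, splitting the memory into independent synapses of fixed size makes it exponentially larger. Probabilistic counters have also been placed in Bloom filters⁷ and in recurrent spiking networks.⁸

### 3.3 The limits of a single synapse

The lower bounds rest on a budget that each synapse must share among all scales of counts.

**Theorem 4** *Let $P$ be a rule in one of the three classes, let $Q=P^\Lambda$, and let $\mu$ be any initial distribution. Define*
$$H(t)=\|Q^{t+1}-Q^t\|,\qquad J(t)=\mathrm{hel}^2(\mu Q^t,\mu Q^{t+1}).$$
*There is an integer $t_1=O(S^{24})$, depending only on $S$, such that:*

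*(a) $\sum_{t\ge t_1}H(t)\le CS$, and $H(t)\le CS/t$ for all $t\ge t_1$.*

*(b) $\sum_{t\ge t_1}tJ(t)\le CE$.*

Several earlier results suggest these parameters. Aldous and Shepp⁹ showed that an absorption time of an $S$-state continuous-time chain has coefficient of variation at least $S^{-1/2}$. Dmitriev and Dynkin¹⁰ and Karpelevich¹¹ located the eigenvalues of stochastic matrices. Yao¹² bounded the logarithmic derivative of a phase-type density of order $S$ from above by $(S-1)/t$. Recent work limits the oscillations that one chain can sustain simultaneously,¹³ and the timing information in a fully observed trajectory.¹⁴ Here we need the information in the final state alone, summed over all scales, for discrete chains that may be arbitrarily close to periodic.

### 3.4 Scope

Our readouts are more elaborate than the single dot product of the original sketches, and we treat exact repeats of items. For $\Lambda\le F<S^{C_0}\Lambda$, we determine the cost of exact counting only up to a polynomial in $S$.

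## 4. Note 3: Proof details

### 4.1 Removing periodicity

For unrestricted rules, let $\Omega$ be the set of roots of unity of order at most $S$. For the other two classes, let $\Omega=\{1\}$. Then $|\Omega|\le S^2$, and $\omega^\Lambda=1$ for every $\omega\in\Omega$. Let $d(\theta)$ be the angular distance from $e^{i\theta}$ to $\Omega$.

The first lemma is a quantitative version of the invariant polygon argument.¹⁰

**Lemma 5 (Resolvent bound)** *If $d(\theta)>0$, then $e^{i\theta}-P$ is invertible and $\|(e^{i\theta}-P)^{-1}\|\le20S^2/d(\theta)$.*

PROOF: Let $z=e^{i\theta}$ with $|\theta|\le\pi$. Take a complex vector $v$ with $\|v\|=1$, and put $\eta=\|zv-Pv\|$. We must show that $\eta\ge d(\theta)/(20S^2)$.

*Unrestricted rules.* The convex hull of the entries of $v$ has support function $h(\alpha)=\max_x\operatorname{Re}(v(x)e^{-i\alpha})$. Each $zv(x)$ is within $\eta$ of this hull. Hence $h(\alpha)+\eta-h(\alpha-\theta)$ is nonnegative, and its mean over $\alpha$ is $\eta$. Its normalized Fourier coefficients are therefore at most $\eta$ in modulus:
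$$|\hat h(q)|\,|1-e^{-iq\theta}|\le\eta\qquad(q\ge1).\tag{1}$$

We claim that $|\hat h(q)|\ge1/(4\pi Sq^2)$ for some $1\le q\le S$. Let $p$ be the perimeter of the hull, with a segment counted as having two sides.

If $p<1/2$, then $h$ is within $1/4$ of a sinusoid of amplitude $1$, so $|\hat h(1)|\ge1/4$.

Suppose $p\ge1/2$. As a distribution, $h+h''=\sum_a\ell_a\delta_{\alpha_a}$, where the $\ell_a$ are the side lengths and the $\alpha_a$ are the directions of the outer normals. Thus
$$\nu(q):=\sum_a\ell_ae^{-iq\alpha_a}=2\pi(1-q^2)\hat h(q).$$
There are at most $S$ sides, so the matrix $(\nu(q-q'))_{0\le q,q'\le S}$ has rank at most $S$ and is singular. It cannot be strictly diagonally dominant, and its diagonal entries equal $p$. So $|\nu(q)|\ge p/S$ for some $1\le q\le S$, which proves the claim.

Since $|1-e^{-iq\theta}|\ge2q\,d(\theta)/\pi$, inequality (1) gives $\eta\ge d(\theta)/(2\pi^2S^2)$.

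*Lazy rules.* If $|\theta|\le\pi/S$, then $1$ is a nearest root of unity of order at most $S$, and the previous case applies. Otherwise, $\|P-I/2\|=1/2$ gives
$$\eta\ge|z-\tfrac12|-\tfrac12\ge\theta^2/\pi^2\ge|\theta|/(\pi S).$$

*One-way rules.* With $p_x=P(x,x)$, we have
$$|z-p_x|\,|v(x)|\le\eta+(1-p_x)\max_{y>x}|v(y)|.$$
Also $|z-p_x|\ge\max(1-p_x,|z-1|/2)$. Backward induction over the states gives $1\le2S\eta/|z-1|\le\pi S\eta/|\theta|$. $\square$

The next step is the usual contour argument for Ritt-type resolvent bounds.¹⁵˒¹⁶

**Lemma 6 (Polynomial bound)** *$H(t)\le B/t$ for all $t\ge1$, where $B=CS^6$.*

PROOF: Put $A=20S^2$ and consider the closed curve $z(\theta)=(1-d(\theta)/(2A))e^{i\theta}$. When $d(\theta)>0$, Lemma 5 and a Neumann series bound the resolvent by $2A/d(\theta)$ on the segment from $z(\theta)$ to $e^{i\theta}$.

The powers of $P$ are bounded, so the poles of its resolvent on the unit circle are simple. Hence $z^{\Lambda t}(z^\Lambda-1)(z-P)^{-1}$ has removable singularities on $\Omega$, and is holomorphic on and outside the curve. Its integral along the curve is $2\pi i(Q^{t+1}-Q^t)$.

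On the curve, $|z^\Lambda-1|\le2\Lambda d(\theta)$ and $|z'(\theta)|\le2$. Therefore
$$H(t)\le\frac{8\Lambda A}{2\pi}\int_0^{2\pi}e^{-\Lambda t\,d(\theta)/(2A)}\,d\theta\le\frac{8\Lambda A}{2\pi}\cdot\frac{4A|\Omega|}{\Lambda t}\le\frac{CS^6}{t}.\qquad\square$$

### 4.2 Summing over scales

We may take $B\ge4$ to be an integer. Write $\Delta=Q-I$. The function $H$ is nonincreasing, and $\|\Delta^aQ^{at}\|\le H(t)^a$.

Let $n_i=4^iH(4^i)$, so that $n_i\le B$. Call $i$ a *peak* if $n_i>0$ and $n_j\le2^{|i-j|}n_i$ for all $j\ge0$. Call the peak *late* if $4^i\ge B^2$. At a late peak, $t=4^i$ satisfies
$$tH(t)^2\le1,\qquad H(t/4)\le8H(t),\qquad H(4^rt)\le2^{-r}H(t)\quad(r\ge0).\tag{2}$$
Set $n_*=2^{27}$.

**Lemma 7 (Small peaks)** *There are $O(S)$ late peaks with $n_i\le n_*$.*

PROOF: For each such $t=4^i$, choose $\phi_t$ with $\|\phi_t\|=1$ and $\|\Delta Q^t\phi_t\|=H(t)$. Define
$$v_t=\Delta Q^{t/2}\phi_t/H(t),\qquad A_t=Q^{t/2}-Q^{4t}.$$
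By (2), $\|A_tv_t\|\ge1/2$. For another such time $s$,
$$\|A_sv_t\|\le\begin{cases}2H(s/4)/H(t)\le4\sqrt{t/s}&\text{if }s>t,\\[2pt]4sH(t/4)^2/H(t)\le256\,n_*\,s/t&\text{if }s<t.\end{cases}$$
Split the peaks by the residue of $i$ modulo a large constant. Within each class, $\sum_{t\ne s}\|A_sv_t\|<1/2$ for every $s$.

The vectors $v_t$ of one class are then linearly independent. Indeed, applying $A_s$ to a relation $\sum_ta_tv_t=0$, with $|a_s|$ maximal, forces $a_s=0$. So each class has at most $S$ members. $\square$

At a large peak, the chain must pass through many states that it does not soon revisit. We charge the peak to those states.

**Lemma 8 (Large peaks)** *Over late peaks with $n_i>n_*$, we have $\sum n_i\le CS$. For one-way rules, $\sum n_i^2\le CS$.*

PROOF: Fix such a peak, and write $t=4^i$, $H=H(t)$ and $n=tH$. Define
$$\ell=\lceil2^{14}/(tH^2)\rceil,\qquad w=\lfloor1/(256H)\rfloor .$$
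By (2) and the choice of $n_*$, we have $\ell=\Theta(t/n^2)$, $w=\Theta(t/n)$ and $8\ell\le w\le t/4$.

Call a state $x$ *fleeting* for this peak if the $Q$-chain started at $x$ visits $x$ during $[\ell,w]$ with probability at most $1/2$.

*Step 1: fleeting states are visited often.* Choose a real $\phi$ with $\|\phi\|=1$ and a state $x_0$ with $\Delta Q^t\phi(x_0)=H$. Let $u_s=Q^s\phi$. By (2), for $s\ge t/2$,
$$\|\Delta u_s\|\le8H,\qquad\|\Delta^2u_s\|\le64H^2.$$
Run the chain $(X_r)$ from $x_0$. Then $U_r=u_{t-r}(X_r)$ is a martingale in $[-1,1]$, which we hold constant after time $t$. For $r<t/4$, the variable $V_r=\Delta u_{t-r}(X_r)$ has mean $H$ and is at most $8H$. Hence $\Pr(V_r\ge H/2)\ge1/16$.

Let $\mathcal R_r$ be the event that $V_r\ge H/2$ and $X_{r+\sigma}=X_r$ for some $\sigma\in[\ell,w]$. For such a $\sigma$,
$$U_r-U_{r+\sigma}=\sum_{s=t-r-\sigma}^{t-r-1}\Delta u_s(X_r)\ge\sigma(H/2-64H^2w)\ge\sigma H/4 .$$
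Orthogonality of martingale increments gives $\sum_r\mathbb E(U_{r+D}-U_r)^2\le D$ for every $D$. Apply Doob's maximal inequality to each range $2^a\ell\le\sigma<2^{a+1}\ell$:
$$\sum_{r<t/4}\Pr(\mathcal R_r)\le\sum_{a\ge0}\frac{2^{a+1}\ell}{(2^a\ell H/4)^2}=\frac{64}{\ell H^2}\le\frac t{256}.$$
By the Markov property, $\Pr(V_r\ge H/2,\ X_r\text{ not fleeting})\le2\Pr(\mathcal R_r)$. Therefore
$$\sum_{r<t/4}\Pr(X_r\text{ is fleeting})\ge\frac t{64}-\frac t{128}=\frac t{128}.\tag{3}$$

*Step 2: the charge of a peak.* Let $g_x(a)=\sum_{\sigma<a}Q^\sigma(x,x)$. From any starting distribution, this bounds the expected number of visits to $x$ in $a$ consecutive steps. If $x$ is fleeting, then $g_x(w)\le g_x(\ell)+g_x(w)/2$, so $g_x(w)\le2g_x(\ell)$. Cover $[0,t/4)$ by at most $t/(2w)$ windows of length $w$. Then (3) gives
$$\sum_{x\text{ fleeting}}\frac{g_x(\ell)}\ell\ge\frac w{128\ell}\ge cn.\tag{4}$$
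A one-way chain never returns to a state it has left. In that case $g_x(t)\le2g_x(\ell)$ for fleeting $x$, and the left side of (4) is at least $t/(256\ell)\ge cn^2$.

*Step 3: each state is charged $O(1)$.* Always $g_x(\ell)/\ell\le1$. If $x$ is fleeting and $\ell'\ge8\ell$, then
$$\frac{g_x(\ell')}{\ell'}\le\frac{\lceil\ell'/(8\ell)\rceil\,g_x(8\ell)}{\ell'}\le\frac12\cdot\frac{g_x(\ell)}\ell.\tag{5}$$
Group the peaks by $\lfloor\log_8\ell\rfloor$. Within a group, $n=\Theta(\sqrt{t/\ell})$ and the times $t$ are distinct powers of $4$. So the group is finite, and its sums of $n$ and $n^2$ are within constant factors of the terms from its last peak. Keep only that peak.

By (5), any one state contributes at most $2$ to the left sides of (4) over the even-numbered groups, and at most $2$ over the odd-numbered groups. These left sides therefore sum to at most $4S$. $\square$

To pass to Hellinger distance, we use a discrete form of Glaeser's inequality.¹⁷

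**Lemma 9 (Hellinger increments)** *For $t\ge2$ and $\bar H=H(\lfloor t/8\rfloor)$, we have $J(t)\le16\bar H^2+6\bar H/t$.*

PROOF: We may assume $\bar H>0$. Put $w=\min(\lceil1/\bar H\rceil,\lfloor t/2\rfloor)$ and $p_r=\mu Q^r$. For each state $y$, let
$$D_y=|p_{t+1}(y)-p_t(y)|,\qquad M_y=\max_{|r-t|\le w}|(p_r\Delta^2)(y)|.$$
For $r\ge t/2$ and $a\le3$, we have $\|p_r\Delta^a\|_1\le\bar H^a$. Hence $\sum_yD_y\le\bar H$. Telescoping gives $\sum_yM_y\le\bar H^2+2w\bar H^3\le7\bar H^2$.

Suppose $D_y>0$, and let $p$ be the larger of $p_t(y)$ and $p_{t+1}(y)$. Follow the sequence $p_r(y)$ from this larger value, in the direction of the smaller one, for $a=\min(w,\lceil D_y/M_y\rceil)$ steps, with $a=w$ if $M_y=0$. The sequence is nonnegative, so
$$0\le p-aD_y+\tbinom a2M_y\le p-aD_y/2.$$
Thus $y$ contributes at most $D_y^2/p\le2M_y+2D_y/w$ to $J(t)$. Sum over $y$ and use $1/w\le\bar H+3/t$. $\square$

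### 4.3 Proof of Theorem 4

By Lemmas 7 and 8, the late peaks satisfy $\sum n_i\le CS$ and $\sum n_i^2\le CE$.

Given $j$ with $n_j>0$, choose $i$ to maximize $n_i2^{-|i-j|}$. By the triangle inequality, $i$ is a peak, and $n_j\le n_i2^{-|i-j|}$. If $i$ is not late, this gives $n_j\le B^22^{-j}$. Summing over all $j$ with $2^j\ge B^2$, we obtain $\sum n_j\le CS$ and $\sum n_j^2\le CE$.

Since $H$ is nonincreasing, it follows that over the range $t\ge4B^4$,
$$tH(t)\le CS,\qquad\sum_tH(t)\le CS,\qquad\sum_ttH(t)^2\le CE.$$
Take $t_1=32B^4$. Part (a) is immediate, and part (b) follows from Lemma 9. $\square$

### 4.4 Proof of Theorem 3(a)

Choose $C_0$ so that $S^{C_0}\ge t_1^2$ for all $S\ge2$. Then $\bar\epsilon\le1/8$. Let $G=\lfloor F/\Lambda\rfloor$, and define
$$a_0=\max\big(t_1,\lceil1/(8\bar\epsilon)\rceil\big),\qquad a_{r+1}=a_r+\lceil3\bar\epsilon a_r\rceil\le(1+11\bar\epsilon)a_r .$$
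Let $R$ be the largest index with $a_R\le G$. We have
$$\frac F{\Lambda a_0}\ge\min\Big(\sqrt{F/\Lambda},\ 4\bar\epsilon F/\Lambda\Big)\ge\max(4,e^{L/2}).$$
Hence $R\ge\max(1,\lfloor L/(22\bar\epsilon)\rfloor)\ge L/(44\bar\epsilon)$.

Fix an item $i$ and an index $r<R$. Give every other item the count $\Lambda G$, and compare the counts $\Lambda a_r$ and $\Lambda a_{r+1}$ for item $i$. No answer is correct for both. So the two laws of the synaptic states, given the wiring, have expected total variation distance at least $1/2$. Both are product laws. Writing $\mathrm{TV}_{irj}$ and $\mathrm{hel}_{irj}$ for the distances at synapse $j$, we get
$$\mathbb E\sum_j\mathrm{TV}_{irj}\ge\frac12,\qquad\mathbb E\sum_j\mathrm{hel}^2_{irj}\ge\frac14.\tag{6}$$

Now fix the wiring and a synapse $j$ that belongs to $d$ tags. Only those $d$ items contribute to its distances. For each of them, the synapse has law $\mu Q^{c_r}$, where
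$$Q=P_j^\Lambda,\qquad c_r=a_r+(d-1)G\ge da_r.$$
By Theorem 4(a), $\sum_r\mathrm{TV}_{irj}$ is at most $CS$ if $d=1$, and at most $G\,H((d-1)G)\le CS/(d-1)$ if $d\ge2$. By the triangle inequality, Cauchy–Schwarz and Theorem 4(b),
$$\sum_r\mathrm{hel}^2_{irj}\le\sum_r11\bar\epsilon a_r\sum_{t=c_r}^{c_{r+1}-1}J(t)\le\frac{11\bar\epsilon}d\sum_{t\ge t_1}tJ(t)\le\frac{C\bar\epsilon E}d.$$

So, over all $i$ and $r$, each synapse contributes at most $CS$ to the first sum in (6) and at most $C\bar\epsilon E$ to the second. This gives $NR\le CmS$ and $NR\le Cm\bar\epsilon E$, and hence $m\ge cNK$. $\square$

### 4.5 Building blocks

Set $\delta=1/2000$, and let all tag entries be independent Bernoulli$(\delta/N)$ variables. A *bank* consists of $N/\delta^2$ synapses with a common rule and initial state. It suffices to bound the number of banks.

Fix the stream and a query with count $f$. The *representative* of a bank is its first synapse in the query's tag. The bank is *clean* if the representative exists and lies in no other tag. Each condition fails with probability at most $\delta$. Distinct banks are independent.

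A *counter of rate $\gamma$* starts at $0$, and each activation increments it with probability $\gamma$. A *ring* counts modulo its number of states. A *ladder* stops at its top state. A *scale* is a power of two.

**Lemma 10 (Packing)** *Suppose each of $M$ scales $T$ has a counter with at most $s\le S$ states and rate at most $\min(1/4,\Gamma/T)$, where $\Gamma\ge2$. These counters can be housed in $O(Ms/S+\ln\Gamma)$ banks. For each $T\ge f$, the reading at scale $T$ can be coupled to agree, with probability at least $1-4\delta$, with an isolated counter activated $f$ times. The rules are lazy, and are one-way if the counters are ladders.*

PROOF: Divide the scales into $O(\ln\Gamma)$ classes, within which consecutive scales have ratio at least $2\Gamma/\delta^2$. Give each bank up to $\lfloor S/s\rfloor$ counters from one class, as blocks of states in increasing order of scale.

In the block of scale $T$, an activation moves the synapse to state $0$ of the next block, if there is one, with probability $\delta/T$. Otherwise the synapse acts as the counter. An unoccupied block reads $0$.

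Suppose the bank is clean. The expected number of activations before block $T$ is entered is at most $\delta T/\Gamma$. An independent isolated counter increments during that time with probability at most $\delta$. Afterwards, let the two counters share their increments. The block is left within $T$ activations with probability at most $\delta$. $\square$

Averaging over banks does not remove the bias caused by other items. We estimate that bias from synapses outside the tag, an idea used by Ting for the count-min sketch.¹⁸

**Lemma 11 (Refinement)** *Fix a counter of rate $\gamma$, an integer interval $I$ containing $f$, and a function $\psi$ from states to $[-1,1]$. Suppose that:*

- *an increment never changes $\psi$ by more than $\lambda$;*
- *for each $t\in I$, after $t$ activations the counter is, with probability at least $3/4$, in a state where an increment raises $\psi$ by exactly $\lambda$.*

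*Then $2r$ banks of this counter give an estimate within $160/(\gamma\lambda\sqrt r)$ of $f$, with probability at least $0.98$. Only the readout depends on $I$ and $\psi$.*

PROOF: Let $\Psi(y,t)$ be the expectation of $\psi$ after $t$ activations from state $y$. Let $\bar\psi$ be the average of $\psi$ over the representatives of the first $r$ banks. From each remaining bank, take as a *control* the first synapse outside the query's tag. Let $\hat\Psi(t)$ be the average of $\Psi(Y,t)$ over the states $Y$ of the controls.

By Markov's inequality, with probability at least $1-10\delta$ there are at least $r/2$ representatives and $r/2$ controls, and at most one sixth of the controls are in a nonzero state. On $I$, the increments of $\Psi(0,\cdot)$ are at least $\gamma\lambda/2$, and those of every $\Psi(y,\cdot)$ are at least $-\gamma\lambda$. So the increments of $\hat\Psi$ on $I$ are at least $\gamma\lambda/4$.

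The number of activations from other items has the same law at representatives and at controls. Conditional on a query tag that supplies enough of both, $\bar\psi-\hat\Psi(f)$ therefore has mean zero and variance at most $4/r$. It is at most $20/\sqrt r$ in absolute value with probability at least $0.99$.

Output a $t\in I$ that minimizes $|\hat\Psi(t)-\bar\psi|$. Then $|\hat\Psi(t)-\hat\Psi(f)|\le40/\sqrt r$, which gives the bound. $\square$

### 4.6 Proof of Theorem 3(b)

We first construct an estimate $\tilde f$ with
$$|\tilde f-f|\le\tfrac14\max(\bar\epsilon f,\Lambda)=\tfrac14\max(\epsilon f,\Lambda),\tag{7}$$
and then round it. Each stage uses its own banks.

**Finding the scale.** We split a Morris counter⁴ across banks. Divide the levels $0,\dots,\lceil\log_2(50F)\rceil$ into runs of $S-1$ consecutive levels, the last possibly shorter, with one bank per run. A synapse passes the levels of its run in order. It passes level $i$ with probability $2^{-i-1}$ per activation.

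Let $i$ be the lowest level not passed by its representative, ignoring banks without one, and put $T=2^{i+13}$.

The least level with $2^i\ge50\max(f,1)$ is found unpassed with probability at least $0.99-2\delta$. In the other direction, passing level $i$ takes fewer than $2^{i+2}$ activations in expectation, and other items only add activations. By Markov's inequality, some level with $2^{i+13}<f$ is unpassed with probability at most $2^{-10}$. So with probability at least $0.98$,
$$f\le T\le\kappa\max(f,1),\qquad\kappa=2^{20}.$$
Since $\ln\Lambda=O(S)$, this stage uses $O(1+(\ln F)/S)=O(K+1/\bar\epsilon)$ banks.

Define $\rho_T=4\kappa\min(1/\bar\epsilon,T/\Lambda)$. For (7), it now suffices to estimate $f\in[0,T]$ within $T/\rho_T$. If $\rho_T\le1$, the estimate $0$ will do. The other possible scales number $M=O(L+\ln(1/\bar\epsilon))$. Summing geometric series over them gives
$$\sum_T\rho_T^2=O(L/\bar\epsilon^2),\qquad\sum_T\rho_T^2/T=O(1/\bar\epsilon).\tag{8}$$
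We build a module for each of these scales. The readout consults only the module for the selected scale.

**Ladder modules.** Use these for one-way rules, and for all classes when $S<2^{13}$. In both cases $E=\Theta(S)$.

Take a ladder with top state $\sigma\le T$ and rate $\gamma=\sigma/(100T)$. After $t\le T$ activations, it is below $\sigma$ and within $\sqrt\sigma$ of $\gamma t$ with probability at least $0.98$. A reading $y_0$ thus gives the estimate $y_0/\gamma$, with error at most $100T/\sqrt\sigma$.

If $\lceil10^4\rho_T^2\rceil\le\min(S-1,T)$, a single ladder with $\sigma=\lceil10^4\rho_T^2\rceil$ suffices. By Lemma 10, all such ladders fit in
$$O\big(M\min(1,1/(\bar\epsilon^2S))+\ln(1/\bar\epsilon)\big)=O(K+1/\bar\epsilon)$$
banks.

Otherwise, take $\sigma=\min(S-1,T)$ and read $y_0$ from one bank. Apply Lemma 11 with
$$I=\{0\le t\le T:|\gamma t-y_0|\le\sqrt\sigma\},\qquad\lambda=1/(3\sqrt\sigma),$$
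and with $\psi(y)$ equal to $\lambda(y-y_0)$ clipped to $[-1,1]$. The error is $O(T/\sqrt{\sigma r})$, so $r=O(\rho_T^2/S+\rho_T^2/T)$ suffices. By (8), the total is $O(K+1/\bar\epsilon)$ banks.

**Ring modules.** Use these in the remaining cases. Nested periods appear in models of grid cells,¹⁹ and the repetition schedule below comes from phase estimation.²⁰

At scale $T$, the ring of level $j$ has size, period and rate
$$s_j=2^{j+13},\qquad\Pi_j=4T/2^j,\qquad\gamma_j=s_j/\Pi_j=2^{2j+11}/T.$$
After $t\le T$ activations, its number of increments has variance at most $s_j^2/2^{15}$. That number is therefore within $s_j/16$ of $\gamma_jt$ with probability at least $127/128$.

Let $j_*\ge0$ be the largest $j$ with $s_j\le S$, $\gamma_j\le1/4$ and $2^j\le\rho_T$. For $0\le a\le j_*$, use $2a+1$ copies of the ring of level $j_*-a$. For each $a$ and each copy number, pack the corresponding rings of all scales by Lemma 10. These rings have $O(2^{-a}\min(S,1/\bar\epsilon))$ states, and we can take $\Gamma=O(\bar\epsilon^{-2})$. Since $a=O(\ln(1/\bar\epsilon))$, the number of banks is
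$$O\big(M\min(1,1/(\bar\epsilon S))+\ln^3(1/\bar\epsilon)\big)=O(K+1/\bar\epsilon).$$

At the selected scale, the readings are independent. A reading of level $j$, divided by $\gamma_j$, is within $\Pi_j/16$ of $f$ modulo $\Pi_j$ with probability at least $0.99$. This holds for a majority at every level, except with probability at most $\sum_a4^a100^{-a-1}<0.02$.

At each level, choose a point modulo $\Pi_j$ that is within $\Pi_j/16$ of a majority of the rescaled readings. Two majorities intersect, so this point is within $\Pi_j/8$ of $f$ modulo $\Pi_j$.

Start from the estimate $0$ and process the levels in order. Before level $j$, the estimate is within $\Pi_j/4$ of $f$. Replace it by the nearest real number congruent to the chosen point. Since $1/4+1/8<1/2$, the new estimate is within $\Pi_j/8$ of $f$. The final estimate $f_0$ has error at most $T/2^{j_*+1}$.

If $2^{j_*+1}>\rho_T$, this is accurate enough. Otherwise $2^{j_*}\ge c\min(S,\sqrt T)$, and we apply Lemma 11 to the ring of level $j_*$. Dropping subscripts, take
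$$I=\{0\le t\le T:|t-f_0|\le\Pi/8\},\qquad\lambda=1/s,$$
and let $\psi(y)$ be $1/s$ times the circular distance from $y$ to $\gamma f_0-s/4$. For $t\in I$, the state is within $3s/16$ of $\gamma f_0$ modulo $s$ with probability at least $127/128$, so the hypotheses hold. The error is $O(\Pi/\sqrt r)$, so $r=O(\rho_T^2/S^2+\rho_T^2/T)$ suffices. By (8), the total is again $O(K+1/\bar\epsilon)$ banks.

With either kind of module, (7) holds with probability at least $0.9$. All rules so far are lazy, and with ladder modules they are also one-way.

**Rounding.** Suppose $f\bmod\Lambda$ is known. Output the integer in that residue class nearest to $\tilde f$. By (7), its error is at most $\frac12\max(\epsilon f,\Lambda)$. The error is also a multiple of $\Lambda$, so it is at most $\epsilon f$. This finishes the two classes with $\Lambda=1$.

For unrestricted rules, we store the residue as follows. For each prime $p\le S$, take a ring of rate $1$ whose size is the largest power of $p$ not exceeding $S$. Repeat it in $O(\ln S)$ banks and read it by majority. With probability at least $0.99$, all these majorities are correct, and the Chinese remainder theorem gives $f\bmod\Lambda$. There are $O(S/\ln S)$ primes up to $S$, so this takes $O(S)$ banks. That is within budget if $\bar\epsilon\le1/S$.

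If $\bar\epsilon>1/S$, then $\bar\epsilon=\epsilon$, and we use the lazy sketch instead. Its value of $L$ is larger by $\ln\Lambda=O(S)$, which adds only $O(1/\epsilon)$ banks. $\square$

### 4.7 Proof of Theorem 2

When $F<\Lambda$, the residue banks alone determine $f$. This proves (a).

For (b), put $\epsilon=0$ in Theorem 3. Then $L=1$ and $\bar\epsilon=\Lambda/F\le1/E$, so both $K$ and $K+1/\bar\epsilon$ are $\Theta(F^2/(\Lambda^2E))$. $\square$
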